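\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\ared}{ared}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TVR}{\TV_{\R^d}}
\newcommand{\BVW}{\BV_W(\Omega)}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calP}{\mathcal{P}}
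\newcommand{\rel}{\mathrm{rel}}

\title{Two Patches Suffice: Near-Global Optimality in Elliptic Integer Optimal Control with Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region and domain decomposition methods for integer optimal control with total variation regularization converge to stationary points, which can be far from optimal. We prove that optimality under microscopic updates implies near-global optimality. The setting is $L^2$-tracking for a linear, $H^2$-regular elliptic Dirichlet problem in dimension $d\in\{2,3\}$, with any desired state, any finite set of integer control values, and regularization parameter $\alpha\in(0,1]$. Costs are measured above the value of the unregularized continuous relaxation.

Every control that is optimal in an $L^1$-ball of radius $K\alpha^{d/5-\delta}$ is globally optimal up to a factor $1+\varepsilon$. Here $\delta=0$ for $d=3$, $\delta>0$ is arbitrarily small for $d=2$, and $K$ depends on $\varepsilon$ but neither on $\alpha$ nor on the desired state. The exponent $d/5$ is sharp. Up to an additional error $\varepsilon\alpha^{4/5}$, it suffices to test updates on pairs of cubes of volume $K\alpha^{d/5-\delta}$. A method that solves quadratic subproblems on pairs of patches approaches this accuracy at a linear rate from every initial control. Updating one such cube at a time can stall at controls that are worse by an unbounded factor. The proof rests on a stable decomposition of integer-valued functions with stability constant $1+\varepsilon$.
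\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, let $W\subset\mathbb Z$ be finite, and let $\alpha\in(0,1]$. We study the problem
\begin{equation}\label{eq:p}\tag{P}
\begin{aligned}
\min_{w\in\BV(\Omega)}\ &J(w)\coloneqq F(w)+\alpha\TV(w),\qquad F(w)\coloneqq\tfrac12\|Sw-y_d\|_{L^2}^2+(g,w)_{L^2},\\
\text{s.t.}\quad &w(x)\in W\text{ for a.e.\ }x\in\Omega,
\end{aligned}
\end{equation}
where $y_d,g\in L^2(\Omega)$ and $S$ is the solution operator of a linear second-order elliptic Dirichlet problem.

Leyffer and Manns \cite{LM22} and Manns and Schiemann \cite{MS23} treat such problems, for general smooth $F$, by a trust-region method with $L^1$-balls. Its subproblems become large integer programs when $d\ge2$. Baraldi and Manns \cite{BM24} therefore confine each subproblem to one patch of an overlapping cover of $\Omega$. They show that stationarity can be checked patch by patch and that a greedy choice of patches leads to stationary points. Random choices are analyzed in \cite{BMMS26}.

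In the two-dimensional experiments of \cite{BM24}, the decomposition saves much time on the hardest instances and barely changes the objective values. The theory, however, does not bound these values. Every constant control is stationary, for example. This raises a basic question about the approach: \emph{how much of the global optimum is lost when only small parts of the control can be changed at a time?}

The available global results are of other kinds. For $\alpha=0$, the relaxed optimal value can be approached by rapidly oscillating controls, obtained by rounding \cite{HS13,MK20} or, for convex $F$, by trust-region descent \cite{HLS23,MHKLS23}. The total variation penalizes these oscillations and creates barriers between local minimizers. For $\alpha>0$, convex relaxations provide lower bounds \cite{LM24,PM26}. We are not aware of an approximation ratio for a local method.

Local search does achieve the ratio $1+\varepsilon$ for some finite geometric problems, such as hitting sets \cite{MR10} and $k$-means \cite{CKM19,FRS19}. The proofs cut the difference of a local and a global solution into small exchanges that hardly interact. We follow this outline. The obstacle is that $S$ has long range. If we regard the difference $v$ of two controls as a charge density, then $Sv$ is small because positive and negative charges cancel. Cutting $v$ into pieces destroys the cancellation. We cannot repair this by adding charge, since every piece has to be a feasible integer update.

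\subsection{Contribution}
An oscillation of the control with period $s$ costs about $\alpha/s+s^4$. The natural length in \eqref{eq:p} is thus $\alpha^{1/5}$, and the natural cost is $\alpha^{4/5}$. Let $F_\rel$ be the minimum of $F$ over controls with values in $\operatorname{conv}W$, and set
\[
G(w)\coloneqq J(w)-F_\rel\ge0,\qquad G^*\coloneqq\inf\eqref{eq:p}-F_\rel .
\]
Let $\delta=0$ if $d=3$, and fix any $\delta\in(0,2/5)$ if $d=2$. Assuming $H^2$-regularity (Assumption~\ref{ass:main}), we prove the following for every $\varepsilon\in(0,1)$ and $\Delta=K\alpha^{d/5-\delta}$, where $K$ is independent of $\alpha$, $y_d$, and $g$.
\begin{enumerate}
\item If $w$ is optimal in its $L^1$-ball of radius $\Delta$, then $G(w)\le(1+\varepsilon)G^*$ (Theorem~\ref{thm:main}). For $g=0$ this implies $J(w)\le(1+\varepsilon)\inf\eqref{eq:p}$.
\item If only updates on two cubes of side $H\ge\Delta^{1/d}$ are tested, the bound grows by $\varepsilon\alpha^{4/5}\Delta/H^d$. The two cubes may be far apart. A two-patch algorithm approaches this bound at a linear rate (Theorem~\ref{thm:alg}).
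\item The exponent $d/5$ cannot be increased, and two cubes cannot be replaced by one (Proposition~\ref{prp:sharp}).
\end{enumerate}

The main work is Theorem~\ref{thm:split}. It cuts an integer-valued function $v$ into small pieces with disjoint supports so that neither $\sum_j\TV(v_j)$ nor $\sum_j\|Sv_j\|^2$ is much larger than the corresponding term for $v$. This is an integer counterpart of the stable decompositions in subspace correction \cite{Xu92}, with sign-compatible pieces as in Graver's theory \cite{Gr75}. Localizing long-range energies by restoring neutrality is known as screening; see \cite{ACO09,SS12}. Here it has to be done by removing charge only, and the removed charge has to be arranged into small updates as well.

The results hold in function space and concern subproblems with the exact quadratic objective, whereas \cite{BM24} linearizes $F$. We bound the number of subproblems, not the time needed to solve them, and our constants are far too large for practical use. Nonlinear control-to-state maps, such as the one in the two-dimensional test case of \cite{BM24}, are not covered. We do not know whether $\delta=0$ is possible for $d=2$.

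\subsection{Structure of the remainder}
Section~\ref{sec:notation} fixes notation and assumptions. Section~\ref{sec:relation} derives near-global optimality from the splitting theorem, and Section~\ref{sec:alg} turns it into an algorithm. The splitting theorem is proved in Section~\ref{sec:split}. Section~\ref{sec:sharp} contains the counterexamples, and four elementary tools are collected in the appendix.

\section{Notation}\label{sec:notation}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, $\|\cdot\|_U$ for the norm of $L^2(U)$, and $\|\cdot\|_1$ for the $L^1$-norm. The feasible set of \eqref{eq:p} is $\BVW$. Cubes are closed and axis-parallel. A cube $Q$ has side $r_Q$, and $tQ$ is the concentric cube of side $tr_Q$. A \emph{cell} is a unit cube of the integer lattice.

\begin{assumption}\label{ass:main}
Let $X\coloneqq H^2(\Omega)\cap H_0^1(\Omega)$ and $Lq\coloneqq-A:D^2q+\beta\cdot\nabla q+c_0q$, where $A$ is symmetric and Lipschitz and $\beta$, $c_0$ are bounded. The operator $L:X\to L^2(\Omega)$ is an isomorphism, and $S$ is defined by $(Su,Lq)=(u,q)$ for all $q\in X$.
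\end{assumption}
Thus $L$ is the adjoint of the state operator. The assumption holds for every uniquely solvable, uniformly elliptic Dirichlet problem with Lipschitz coefficients on a convex or $C^{1,1}$ domain \cite{Gri85}. It is in force throughout. Constants $c,C>0$ and those hidden in $\lesssim$ depend only on $\Omega$, $L$, $W$, and $\delta$.

We use standard facts on $\BV$ functions from \cite{AFP00}. The total variation in $\Omega$ is $\TV$, and that of the extension by zero is $\TVR$. A \emph{splitting} of $u$ is a finite family of $\BV$ functions $u_j=u\chi_{A_j}$, where the sets $A_j$ partition $\R^d$. Its \emph{cost} is
\[
\sum_j\TVR(u_j)-\TVR(u).
\]
The measure $\sum_j|Du_j|-|Du|$ is nonnegative, so the cost bounds $\sum_j\TV(u_j)-\TV(u)$. Costs add up when pieces are split further, and they do not increase when pieces are merged. Separating positive and negative parts costs nothing, by the coarea formula. Splitting along a finite union $\Sigma$ of pieces of spheres and hyperplanes costs at most
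\begin{equation}\label{eq:cut}
\int_\Sigma|u^+|+|u^-|-|u^+-u^-|\,d\mathcal H^{d-1}\le2\int_\Sigma\min\{|u^+|,|u^-|\}\,d\mathcal H^{d-1},
\end{equation}
where $u^\pm$ are the one-sided traces.

\section{Relation of Global Optimality for \texorpdfstring{\eqref{eq:p}}{(P)} to Patch Problems}\label{sec:relation}

\begin{definition}[Two-patch optimality]
Let $\Delta>0$ and $H\in(0,\infty]$. An \emph{$(H,\Delta)$-step} is a function $v\in\BV(\Omega)$ with $\|v\|_1\le\Delta$ that vanishes outside the union of two cubes of side $H$. For $H=\infty$ the support is unrestricted. For $w\in\BVW$ let
\[
\ared(w)\coloneqq\sup\{J(w)-J(w+v)\mid v\text{ is an $(H,\Delta)$-step and }w+v\in\BVW\}.
\]
We call $w$ \emph{$(H,\Delta)$-optimal} if $\ared(w)=0$.
\end{definition}
For $H=\infty$ this is the $r$-optimality of \cite{LM22,MS23} with $r=\Delta$.

\begin{theorem}[Near-global optimality]\label{thm:main}
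Let Assumption~\ref{ass:main} hold, with $d=3$ and $\delta=0$ or with $d=2$ and $\delta\in(0,2/5)$. For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,\delta,\Omega,L,W)\ge1$ with the following property. Let $\alpha\in(0,1]$, $\Delta=K\alpha^{d/5-\delta}$, and $H\in[\Delta^{1/d},\infty]$. Then, for all $y_d,g\in L^2(\Omega)$ and $w\in\BVW$,
\begin{equation}\label{eq:main}
G(w)\le\Gamma+K\alpha^{-d/(d+1)}\ared(w),\qquad\Gamma\coloneqq(1+\varepsilon)G^*+\varepsilon\alpha^{4/5}\frac{\Delta}{H^d}.
\end{equation}
In particular, $(H,\Delta)$-optimal controls satisfy $G(w)\le\Gamma$, and $(\infty,\Delta)$-optimal controls satisfy $G(w)\le(1+\varepsilon)G^*$.
\end{theorem}

We deduce this from a statement that does not involve the data. Let $E(v)\coloneqq\alpha\TV(v)+\|Sv\|^2$.

\begin{theorem}[Stable splitting]\label{thm:split}
Let Assumption~\ref{ass:main} hold, and let $d$, $\delta$ be as in Theorem~\ref{thm:main}. For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,\delta,\Omega,L,W)\ge1$ with the following property. Let $\alpha\in(0,1]$, $\Delta=K\alpha^{d/5-\delta}$, and $H\in[\Delta^{1/d},\infty]$. Every $v\in\BV(\Omega)$ with values in $W-W$ has a splitting into at most $K\alpha^{-d/(d+1)}$ many $(H,\Delta)$-steps $v_j$ such that
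\[
\max\Big\{\alpha\sum_j\TV(v_j)-\alpha\TV(v),\ \sum_j\|Sv_j\|^2-\|Sv\|^2\Big\}\le\varepsilon\Big(E(v)+\alpha^{4/5}\frac{\Delta}{H^d}\Big).
\]
\end{theorem}

The proof is given in Section~\ref{sec:split}. The next lemma passes from the total variation of the steps to that of the updated controls.

\begin{lemma}\label{lem:hlawka}
Let $w,v_1,\dots,v_n\in\BV(\Omega)$ and $v=\sum_jv_j$. Then
\[
\sum_j\big(\TV(w+v_j)-\TV(w)\big)\le\TV(w+v)-\TV(w)+\sum_j\TV(v_j)-\TV(v).
\]
\end{lemma}
\begin{proof}
Hlawka's inequality \cite{Ho42} states that $|x+y|+|x+z|+|y+z|\le|x|+|y|+|z|+|x+y+z|$ for $x,y,z\in\R^d$. Equivalently, $y\mapsto|x+y|-|x|-|y|$ is superadditive. Apply this to the densities of $Dw$ and $Dv_j$ with respect to $|Dw|+\sum_j|Dv_j|$ and integrate.
\end{proof}

Let $w_\rel$ attain $F_\rel$. Its first-order optimality condition gives
\begin{equation}\label{eq:growth}
G(w)\ge\tfrac12\|S(w-w_\rel)\|^2+\alpha\TV(w)\qquad\text{for all }w\in\BVW.
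\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K'$ be the constant of Theorem~\ref{thm:split} for $\varepsilon'=\varepsilon/18$, and let $K=2K'$. Fix $w'\in\BVW$ and split $v=w'-w$ into $n\le K'\alpha^{-d/(d+1)}$ steps. Each $w+v_j$ is feasible, since it agrees with $w$ or $w'$ at every point. As $F$ is quadratic,
\[
\sum_j\big(F(w+v_j)-F(w)\big)=F(w')-F(w)+\tfrac12\Big(\sum_j\|Sv_j\|^2-\|Sv\|^2\Big).
\]
Adding $\alpha$ times the inequality of Lemma~\ref{lem:hlawka} yields
\[
-n\ared(w)\le G(w')-G(w)+\tfrac32\varepsilon'\big(E(v)+\alpha^{4/5}\Delta/H^d\big).
\]
By \eqref{eq:growth}, $E(v)\le4G(w)+4G(w')$. Therefore
\[
(1-\varepsilon/3)G(w)\le(1+\varepsilon/3)G(w')+\tfrac{\varepsilon}{12}\alpha^{4/5}\Delta/H^d+n\ared(w).
\]
Divide by $1-\varepsilon/3$ and take the infimum over $w'$.
\end{proof}

If the relaxed solution violates the integrality constraint, the additive term in $\Gamma$ is a relative error too.

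\begin{corollary}
In the setting of Theorem~\ref{thm:main}, fix $y_d$ and $g$ such that $w_\rel$ is not $W$-valued. For every $\varepsilon\in(0,1)$ there are $K,\alpha_0>0$, now depending on the data, such that the following holds for $\alpha\le\alpha_0$. If $w\in\BVW$ cannot be improved on any union of two cubes of side $K\alpha^{1/5-\delta/d}$, then $G(w)\le(1+\varepsilon)G^*$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} with $H^d=\Delta$ and a smaller $\varepsilon$, it suffices to show $\liminf_{\alpha\to0}\alpha^{-4/5}G^*>0$. Choose $U\subset\subset\Omega$ with $\|\dist(w_\rel,W)\|_U>0$, and let $\eta$ be a standard mollifier of radius $\alpha^{1/5}$. For small $\alpha$ and every feasible $w$,
\[
\|w-\eta*w\|_U^2\lesssim\alpha^{1/5}\TV(w),\qquad\|\eta*(w-w_\rel)\|_U^2\lesssim\alpha^{-4/5}\|S(w-w_\rel)\|^2 .
\]
The second bound follows by testing with $q=\eta*p$ for $p\in L^2(U)$. With \eqref{eq:growth} we obtain
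\[
\|\dist(w_\rel,W)\|_U\le\|w-w_\rel\|_U\le C\big(\alpha^{-4/5}G(w)\big)^{1/2}+\|\eta*w_\rel-w_\rel\|_U .
\]
The last term tends to zero with $\alpha$.
\end{proof}

\section{Two-patch Algorithm}\label{sec:alg}
Let $\calD$ be a finite open cover of $\Omega$ such that the intersection of $\Omega$ with any cube of side $H$ lies in some $D\in\calD$. Open cubes of side $3H$ centered on a grid of width $H$ provide an example. For $D,D'\in\calD$ we consider the subproblem
\begin{equation}\label{eq:pp}\tag{PP}
\min_{w\in\BVW}J(w)\quad\text{s.t.}\quad\|w-\bar w\|_1\le\Delta,\qquad w=\bar w\text{ a.e.\ in }\Omega\setminus(D\cup D').
\end{equation}
For $D=D'$ its feasible set is that of the patch subproblem in \cite{BM24}.

\begin{algorithm}[ht]
\caption{Descent with greedy two-patch updates}\label{alg:two}
\textbf{Input:} $w^0\in\BVW$, cover $\calD$, radius $\Delta$, accuracy $\sigma\in(0,1)$.
\begin{algorithmic}[1]
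\For{$n=0,1,2,\dots$}
\For{$(D,D')\in\calD\times\calD$}
\State Find a feasible point of \eqref{eq:pp} for $\bar w=w^n$ with at least $\sigma$ times the optimal reduction.
\EndFor
\State $w^{n+1}\gets$ the best of these points.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:main}, and with $K$, $\Delta$, $H$, $\Gamma$ as there, the iterates of Algorithm~\ref{alg:two} satisfy
\[
G(w^n)\le\Gamma+\big(1-\sigma K^{-1}\alpha^{d/(d+1)}\big)^nG(w^0).
\]
If each iteration uses only one independent, uniformly random pair of patches, the bound holds in expectation with $\sigma/|\calD|^2$ in place of $\sigma$.
\end{theorem}
\begin{proof}
Every $(H,\Delta)$-step is supported in a pair of patches. Hence some pair reduces $G$ by at least $\sigma\ared(w^n)$. By \eqref{eq:main}, this multiplies $\max\{G(w^n)-\Gamma,0\}$ by at most $1-\sigma K^{-1}\alpha^{d/(d+1)}$. No pair increases $G$, and a random draw finds the good pair with probability at least $|\calD|^{-2}$.
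\end{proof}

\section{Construction of the Stable Splitting}\label{sec:split}
We cut $v$ along a partition of unity whose local scale is adapted to $v$. The scale is chosen among many candidates so that $Sv$ oscillates little at that scale. The pieces are then almost orthogonal, apart from the far fields of their net charges and, for $d=2$, of their dipole moments. We spread each dipole moment over many pieces. Finally we slice off the net charges and pair them by optimal transport. This last step produces the second patch.

\subsection{Rescaling}
Let $R\coloneqq\alpha^{-1/5}$. We replace $\Omega$ by $R\Omega$ and keep the names $\Omega$, $v$, $L$, $X$, and $S$. Constants still refer to the original domain and operator. Now
\[
Lq=-A:D^2q+R^{-1}\beta\cdot\nabla q+R^{-2}c_0q,
\]
where the coefficients are extended boundedly to $\R^d$ and $|\nabla A|\lesssim1/R$. Both terms of $E$ scale by the same factor $R^{-d-4}$, which we drop. Thus
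\[
E(v)=\TV(v)+\|z\|^2,\qquad z\coloneqq Sv .
\]
We extend $v$ and $z$ by zero. A \emph{test function} is a $q\in X$ with $\|Lq\|_\Omega\le1$, so that $\|Su\|$ is the supremum of $(u,q)$ over test functions. By Assumption~\ref{ass:main}, Sobolev extension, and scaling, test functions extend to $\R^d$ with
\begin{equation}\label{eq:test}
\|D^2q\|+R^{-1}\|\nabla q\|+R^{-2}\|q\|+R^{d/2-2}\|q\|_{L^\infty}\lesssim1 .
\end{equation}
We set $\Lambda\coloneqq\log R$ for $d=2$ and $\Lambda\coloneqq1$ for $d=3$. The next lemma is the only place where integrality is used.

\begin{lemma}\label{lem:mass}
For large $R$, we have $\|v\|_1+\TVR(v)\lesssim E(v)$.
\end{lemma}
\begin{proof}
Let $U=\{x\in\Omega\mid\dist(x,\partial\Omega)>2\}$. Cover $\Omega\setminus U$ by boundedly overlapping balls of radius $3$ centered on $\partial\Omega$. As $v$ vanishes on a fixed fraction of each ball, Poincar\'e's inequality gives $\|v\|_{L^1(\Omega\setminus U)}\lesssim\TVR(v)$.

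Let $\eta$ be a radial mollifier of radius $1$ and $q=\eta*(v\chi_U)\in C_c^\infty(\Omega)$. Then
\[
\|v\|_U^2=(z,Lq)+(v-\eta*v,v\chi_U)\lesssim\|z\|\|v\|_U+\TVR(v).
\]
Since $|v|\le v^2$, it follows that $\|v\|_1\lesssim\|z\|^2+\TVR(v)$. The rescaled trace inequality reads $\TVR(v)\lesssim\TV(v)+R^{-1}\|v\|_1$, and its last term can be absorbed for large $R$.
\end{proof}

\begin{proposition}\label{prp:scaled}
For every $\varepsilon\in(0,1)$ there are $R_0$ and, if $d=3$, an integer $T$ with the following property. Let $R\ge R_0$, let $T\coloneqq\lceil\delta\log_2R\rceil$ if $d=2$, and let $4^{T/d}\le h\le\diam\Omega$. Set $M\coloneqq E(v)+4^T(R/h)^d$. Then $v$ has a splitting of cost at most $\varepsilon M$ into at most $CR^{5d/(d+1)}$ many $(h,C4^T)$-steps $v_j$ with $\sum_j\|Sv_j\|^2\le\|z\|^2+\varepsilon M$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
In the new variables the radius is $\Delta R^d=KR^{5\delta}$, the patch size is $RH$, and the permitted error is $\varepsilon(E(v)+\Delta R^d/H^d)$. Enlarge $R_0$ so that $4^{T/d}\le\diam\Omega$ for $R\ge R_0$. Take $K$ so large that $\Delta R^d\ge C4^T$ for $R\ge R_0$, and that $v$ itself is a step for $R<R_0$.

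Let $R\ge R_0$. If $RH\le\diam\Omega$, apply Proposition~\ref{prp:scaled} with $h=RH$. Otherwise, either $v$ itself is a step or $\|v\|_1>4^T$. In the latter case take $h=\diam\Omega$. Then $M\lesssim E(v)$ by Lemma~\ref{lem:mass}, so it suffices to use the proposition with $\varepsilon/C$.
\end{proof}

It remains to prove Proposition~\ref{prp:scaled}. We use parameters $\tau\in(0,1)$ with $1/\tau\in\N$ and integers $i_0,k\ge2$, which are fixed at the end. Let
\[
\kappa\coloneqq\tau^{-3},\qquad(m,N)\coloneqq\begin{cases}(i_0^2,\,2^{k^2})&\text{if }d=2,\\(1,1)&\text{if }d=3.\end{cases}
\]
We always assume that $T$ is large in terms of these parameters. Note that $\Lambda\lesssim T$ and $h\lesssim R$.

\subsection{Selection of the cubes}
For a cell $Z$ let $b_Z\coloneqq\min\{1,\TVR(v\chi_Z)\}$. The Poincar\'e and trace inequalities on $Z$ and Lemma~\ref{lem:mass} give
\begin{equation}\label{eq:bZ}
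\|v\|_{L^1(Z)}\lesssim b_Z,\qquad\sum_Zb_Z\lesssim E(v).
\end{equation}
Let $b$ be the measure with density $b_Z+4^Th^{-d}\in(0,2]$ on each cell $Z$. All cubes below lie within distance $Ch$ of $\Omega$, and this neighborhood has $b$-measure $\lesssim M$.

Let $\lambda\coloneqq(d-2)/2$. For a \emph{level} $j\in\{T+1,\dots,2T\}$, consider the maximal dyadic cubes $Q$ with
\begin{equation}\label{eq:stop}
b(9Q)\le B_Q\coloneqq2^jr_Q^{-\lambda}.
\end{equation}
Condition \eqref{eq:stop} passes to subcubes, holds for small cubes, and fails for large ones. So the maximal cubes tile $\R^d$. Let $\calQ_j$ consist of those that meet $\Omega$. The parent $\hat Q$ of $Q\in\calQ_j$ satisfies $b(9\hat Q)>B_Q/2$. The upper and lower bounds on the density of $b$ therefore give
\[
2^{T/4}\lesssim r_Q\le h/9 .
\]
If $Q,Q'\in\calQ_j$ and $3Q\cap3Q'\ne\emptyset$, then $r_Q\le2r_{Q'}$. Otherwise $9\hat Q'\subset9Q$, which contradicts the maximality of $Q'$. In particular, the cubes $3Q$ have bounded overlap.

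A cube can belong to several levels. The \emph{age} $i_Q$ of $Q\in\calQ_j$ is the number of levels $j'<j$ with $Q\in\calQ_{j'}$. By \eqref{eq:stop} at the first such level,
\begin{equation}\label{eq:age}
b(9Q)\le2^{-i_Q}B_Q .
\end{equation}
We call $Q$ \emph{young} if $i_Q\le i_0$ and \emph{old} otherwise. Set $m_Q\coloneqq m$ for young cubes and $m_Q\coloneqq i_Q^2$ for old cubes, so that $m_Q\le T^2$. This will be the number of pieces assigned to $Q$. For $d=2$, let $\calP_Q$ be the set of dyadic cubes $P$ of side $r_Q/N$ that meet $\frac32Q$. They satisfy $2P\subset2Q$.

We measure the oscillation of $z$ at the scale of $Q$ by
\[
\omega_Q\coloneqq\sup\Big\{(z,p)\ \Big|\ p\in H_0^1(3Q),\ \int p=0,\ r_Q\|\nabla p\|\le1\Big\}+\frac{r_Q}{R}\|z\|_{3Q}.
\]

\begin{lemma}\label{lem:level}
There is a level $j$ such that $\calQ\coloneqq\calQ_j$ satisfies
\[
\text{\rm(a)}\ \sum_{Q\in\calQ}B_Q\lesssim M,\qquad
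\text{\rm(b)}\ \sum_{Q\in\calQ}\frac{\omega_Q^2}{m_Q}\lesssim\frac{i_0}{mT}M,\qquad
\text{\rm(c)}\ \sum_{Q\in\calQ}\max_{P\in\calP_Q}b(2P)\lesssim\frac Mk\ \text{ if }d=2.
\]
\end{lemma}
\begin{proof}
By Markov's inequality it suffices to prove each bound on average over the $T$ levels.

(a) Let $d=2$. For a fixed cube $Q$, the sum of $2^j$ over the levels containing $Q$ is $\lesssim b(9\hat Q)$. Summing over all cubes of one size gives $\lesssim M$, and there are $\lesssim\log R\lesssim T$ sizes.

For $d=3$ the bound holds at every level. Go through the cubes $9\hat Q$ by increasing size and select each one that is disjoint from those selected before. Every $9\hat Q$ then meets a selected $9\hat Q'$ with $r_{Q'}\le r_Q$. For given $Q'$ there are boundedly many such $Q$ of each size. Since $\lambda>0$, summing a geometric series gives
\[
\sum_QB_Q\lesssim\sum_{Q'\text{ selected}}B_{Q'}\le2\sum_{Q'\text{ selected}}b(9\hat Q')\lesssim M.
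\]

(b) For a size $r$ write $z=z'+\dvg Y$, where $z'$ contains the frequencies $|\xi|\le1/r$ and $Y$ is a gradient field containing the others. If $r_Q=r$, the supremum in $\omega_Q$ is $\lesssim r\|\nabla z'\|_{3Q}+r^{-1}\|Y\|_{3Q}$. Summing over all dyadic cubes of side at most $h$ gives
\[
\sum_Q\omega_Q^2\lesssim\sum_r\int|\hat z(\xi)|^2\Big(\min\big\{r|\xi|,(r|\xi|)^{-1}\big\}^2+\frac{r^2}{R^2}\Big)d\xi\lesssim\|z\|^2 .
\]
A fixed cube has each age at most once. The sum of $1/m_Q$ over its levels is therefore at most $(i_0+1)/m+\sum_{i>i_0}i^{-2}\lesssim i_0/m$.

(c) Maximizing cubes $P$ with $b(2P)\le2^{j-k}$ contribute at most $2^{-k}\sum_QB_Q$, which is covered by (a). For the others, let $\rho_j(x)$ be half the side of the cube with center $x$ and $b$-measure $2^j$. If $b(2P)>2^{j-k}$ and $x\in2P$, then $\rho_{j-k}(x)\le2r_Q/N$ and $\rho_j(x)\ge r_Q$. On the other hand, $\rho_0\gtrsim1$ and $\rho_{2T}\le h$, so
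\[
\sum_{j=T+1}^{2T}\log\frac{\rho_j(x)}{\rho_{j-k}(x)}\le k\log\frac{\rho_{2T}(x)}{\rho_0(x)}\lesssim kT .
\]
Hence each $x$ lies in such a cube $2P$ for $\lesssim kT/\log(N/2)\lesssim T/k$ levels. Integrate with respect to $b$ and use the bounded overlap.
\end{proof}

We fix this level. Call $Q\in\calQ$ \emph{interior} if $2Q\subset\Omega$, and then let $x_Q$ be its center. For the remaining \emph{boundary} cubes choose $x_Q\in2Q\cap\partial\Omega$. Let $\zeta_Q$ be a smooth bump function with integral $1$, support in the interior of $3Q$, and $|\nabla\zeta_Q|\lesssim r_Q^{-d-1}$. For boundary cubes we take its support outside $\Omega$, which is possible since $\Omega$ is Lipschitz. Set $z_Q\coloneqq(z,\zeta_Q)$. Then $r_Q^{d/2}|z_Q|\lesssim\|z\|_{3Q}$, and $z_Q=0$ for boundary cubes. Inserting $p-\zeta_Q\int p$ into the definition of $\omega_Q$ shows that
\begin{equation}\label{eq:osc}
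|(z-z_Q,p)|\lesssim\omega_Q\,r_Q\|\nabla p\|\qquad\text{for all }p\in H_0^1(3Q).
\end{equation}

For smooth $\theta$ supported in $\frac32Q$ and $q\in H^2(3Q)$, define
\[
\Phi_\theta(q)\coloneqq\int_\Omega zL(\theta q)-(z-z_Q)\theta Lq\,dx,\qquad[q]_Q\coloneqq\|D^2q\|_{3Q}+r_Q^{-1}\|\nabla q\|_{3Q}+r_Q^{-2}\|q\|_{3Q}.
\]
If $\theta q\in X$, then the definition of $S$ gives
\begin{equation}\label{eq:identity}
(\theta v,q)=\int_\Omega\theta(z-z_Q)Lq\,dx+\Phi_\theta(q).
\end{equation}

\begin{lemma}\label{lem:comm}
If $r_Q^i|D^i\theta|\le\kappa_\theta$ for $0\le i\le3$, then $|\Phi_\theta(q)|\lesssim\kappa_\theta\,\omega_Q\,[q]_Q$.
\end{lemma}
\begin{proof}
Let $r=r_Q$ and $p=-2A\nabla\theta\cdot\nabla q-qA:D^2\theta\in H_0^1(3Q)$. For both kinds of cubes, the integral defining $\Phi_\theta$ can be taken over $\R^d$. Thus
\[
\Phi_\theta(q)=(z-z_Q,p)+R^{-1}(z-z_Q,q\beta\cdot\nabla\theta)+z_Q\int L(\theta q).
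\]
Since $r\lesssim R$, we have $r\|\nabla p\|\lesssim\kappa_\theta[q]_Q$, and \eqref{eq:osc} bounds the first term. Integration by parts gives
\[
\int L(\theta q)=\int(\dvg A+R^{-1}\beta)\cdot\nabla(\theta q)+R^{-2}c_0\theta q .
\]
Hence the other two terms are $\lesssim\kappa_\theta(r/R)\|z\|_{3Q}[q]_Q$.
\end{proof}

\subsection{Pieces on one patch}
\textbf{Weights.} Let $(\varphi_Q)_{Q\in\calQ}$ be the partition of unity from Lemma~\ref{lem:pou}. We write each $\varphi_Q$ as a sum of nonnegative weights $\theta_{Q,1},\dots,\theta_{Q,m_Q}$ such that
\begin{equation}\label{eq:share}
\int\theta_{Q,l}v=\frac1{m_Q}\int\varphi_Qv\qquad\text{and}\qquad\Phi_{\theta_{Q,l}}(a)=\frac1{m_Q}\Phi_{\varphi_Q}(a)\quad\text{for all affine }a.
\end{equation}
If $Q$ is old or $d=3$, take $\theta_{Q,l}=\varphi_Q/m_Q$. Then $\kappa_\theta\lesssim\kappa/m_Q$ in Lemma~\ref{lem:comm}.

If $Q$ is young and $d=2$, let $(\psi_P)_{P\in\calP_Q}$ be the partition from Lemma~\ref{lem:pou} for $\calP_Q$. We take
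\[
\theta_{Q,l}=\varphi_Q\sum_Pt_{P,l}\psi_P,\qquad t_{P,l}\ge0,\qquad\sum_{l=1}^mt_{P,l}=1,
\]
so that $\kappa_\theta\lesssim\kappa N^3$. The conditions \eqref{eq:share} are $4m$ linear equations for $t$, and $t\equiv1/m$ solves them. As in the rounding argument of \cite{LST90}, we choose a vertex of the resulting polytope. It has at most $|\calP_Q|+4m$ positive entries. So at most $4m$ cubes $P$ are \emph{shared}, meaning that $t_{P,l}>0$ for more than one $l$.

\medskip\noindent\textbf{Rounding.} For a cell $Z$ that meets $\Omega$, let $\nu_Z$ be the number of weights $\theta_{Q,l}$ that do not vanish identically on $Z$. Call $Z$ \emph{mixed} if $\nu_Z\ge2$. We claim that
\begin{equation}\label{eq:mixed}
\sum_{Z\text{ mixed}}\nu_Z^2b_Z\lesssim\varepsilon_1M,\qquad\varepsilon_1\coloneqq\tau+\frac1{i_0}+\frac{m^3}{k}.
\end{equation}
Only boundedly many $Q$ contribute to a given $\nu_Z$, and each has $Z\subset2Q$. We can therefore estimate three contributions separately.
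\begin{itemize}
\item Old cubes contribute $\lesssim\sum_{Q\text{ old}}i_Q^42^{-i_Q}B_Q\lesssim M/i_0$, by \eqref{eq:age} and Lemma~\ref{lem:level}(a).
\item A young cube $Q$ contributes $\lesssim m^2b(2P)$ on the cells meeting $\supp\psi_P$, for each shared $P$. By Lemma~\ref{lem:level}(c), the total is $\lesssim m^3M/k$.
\item Elsewhere, a young cube contributes boundedly many weights to a cell. On a mixed cell that is not covered by the first two cases, some $\varphi_Q$ or $\psi_P$ is neither identically $0$ nor identically $1$. These cells have measure $\lesssim\tau M$ by Lemma~\ref{lem:pou}.
\end{itemize}
This proves \eqref{eq:mixed}.

Cut each mixed cell $Z$ out of $v$, at cost $\lesssim b_Z$ by \eqref{eq:cut}, and split it according to the weights by Lemma~\ref{lem:round}. On any other cell that meets $\Omega$, exactly one weight equals $1$. By continuity, adjacent cells of this kind have the same weight, so no further cuts are needed. After merging, we obtain a splitting $(u_{Q,l})$ of $v$ with cost $\lesssim\varepsilon_1M$ and $\supp u_{Q,l}\subset2Q$.

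The error $e_{Q,l}\coloneqq u_{Q,l}-\theta_{Q,l}v$ is supported on mixed cells and is orthogonal to the affine functions on each of them. Lemma~\ref{lem:test} gives $|(e_{Q,l},q)|\lesssim\sum_Z\|e_{Q,l}\|_{L^1(Z)}\|D^2q\|_Z$ for test functions $q$. By \eqref{eq:bZ} and $b_Z\le1$,
\begin{equation}\label{eq:round}
\sum_{Q,l}\|Se_{Q,l}\|^2\lesssim\sum_{Z\text{ mixed}}\Big(\sum_{Q,l}\|e_{Q,l}\|_{L^1(Z)}\Big)^2\lesssim\sum_{Z\text{ mixed}}b_Z\lesssim\varepsilon_1M .
\end{equation}

\noindent\textbf{Neutralization.} Define the charge $s_Q\coloneqq\int\varphi_Qv$ for interior cubes and $s_Q\coloneqq0$ for boundary cubes. For interior cubes $\int u_{Q,l}=s_Q/m_Q$. Apply Lemma~\ref{lem:slice} to the positive or negative part of $u_{Q,l}$ to cut off a piece $u'_{Q,l}$ that has the sign of $s_Q$ and integral $s_Q/m_Q$. If $s_Q=0$, let $u'_{Q,l}=0$. The cost of these cuts is estimated in Lemma~\ref{lem:transport}. The final one-patch pieces are
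\[
v_{Q,l}\coloneqq u_{Q,l}-u'_{Q,l}.
\]

\begin{lemma}\label{lem:onepatch}
Let $\varepsilon_2\coloneqq\kappa^2i_0(mN^6+\Lambda/m)/T$. If $\varepsilon_1+\varepsilon_2\le1$, then
\[
\sum_{Q,l}\|Sv_{Q,l}\|^2\le\|z\|^2+C(\varepsilon_1+\varepsilon_2)^{1/2}M .
\]
\end{lemma}
\begin{proof}
Fix $Q$ and $l$, and write $r=r_Q$, $\varphi=\varphi_Q$, and $\theta=\theta_{Q,l}$. For interior cubes, \eqref{eq:identity} with $q=1$ and Lemma~\ref{lem:comm} give
\begin{equation}\label{eq:charge}
|s_Q-\Phi_\varphi(1)|\lesssim R^{-2}r^{d/2}\|z\|_{3Q}\le R^{-1}r^{d/2-1}\omega_Q,\qquad|s_Q|\lesssim\kappa r^{d/2-2}\omega_Q .
\end{equation}
Let $q$ be a test function, and let $a$ be its affine approximation on $3Q$ from Lemma~\ref{lem:test} with $a(x_Q)=q(x_Q)$. By \eqref{eq:identity} and \eqref{eq:share},
\begin{align*}
(v_{Q,l},q)={}&\int_\Omega\theta(z-z_Q)Lq\,dx+(e_{Q,l},q)+\Phi_\theta(q-a)\\
&+\frac{\Phi_\varphi(a-q(x_Q))}{m_Q}+q(x_Q)\frac{\Phi_\varphi(1)-s_Q}{m_Q}-\big(u'_{Q,l},q-q(x_Q)\big).
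\end{align*}
Lemma~\ref{lem:test} yields $[q-a]_Q\lesssim1$, $[a-q(x_Q)]_Q\lesssim\Lambda^{1/2}$, and $\osc_{3Q}q\lesssim\Lambda^{1/2}r^{2-d/2}$. Each term in the second line is thus $\lesssim\kappa\Lambda^{1/2}\omega_Q/m_Q$. For the first term this is Lemma~\ref{lem:comm}. The other two vanish for boundary cubes, where $q(x_Q)=0$. For interior cubes they are bounded by means of \eqref{eq:charge} and \eqref{eq:test}.

The term $\Phi_\theta(q-a)$ is $\lesssim\kappa\omega_Q/m_Q$ for old cubes and $\lesssim\kappa N^3\omega_Q$ for young cubes. Taking the supremum over $q$, we find $\|Sv_{Q,l}\|\le\|\theta_{Q,l}(z-z_Q)\|+\varrho_{Q,l}$, where
\begin{equation}\label{eq:errors}
\sum_{Q,l}\varrho_{Q,l}^2\lesssim\varepsilon_1M+m\kappa^2N^6\sum_{Q\text{ young}}\omega_Q^2+\kappa^2\Lambda\sum_Q\frac{\omega_Q^2}{m_Q}\lesssim(\varepsilon_1+\varepsilon_2)M
\end{equation}
by \eqref{eq:round} and Lemma~\ref{lem:level}(b).

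It remains to sum the main terms. By \eqref{eq:osc} with $p=\varphi^2$,
\[
\|\varphi(z-z_Q)\|^2=\|\varphi z\|^2-2z_Q(z-z_Q,\varphi^2)-z_Q^2\|\varphi\|^2\le\|\varphi z\|^2+C\kappa\|z\|_{3Q}\,\omega_Q .
\]
We have $\sum_l\theta_{Q,l}^2\le\varphi_Q^2$ for young cubes, $\sum_l\theta_{Q,l}^2=\varphi_Q^2/m_Q$ for old cubes, and $\sum_Q\varphi_Q^2\le1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:level}(b) give
\[
\sum_{Q,l}\|\theta_{Q,l}(z-z_Q)\|^2\le\|z\|^2+C\kappa(i_0/T)^{1/2}M\le\|z\|^2+C\varepsilon_2^{1/2}M .
\]
Combine this with \eqref{eq:errors} by the triangle inequality in $\ell^2$, and use $\|z\|^2\le M$.
\end{proof}

\subsection{Pieces on two patches}
What is left of $v$ are the functions $u'_Q\coloneqq\sum_lu'_{Q,l}$. Each has one sign, integral $s_Q$, and support in $2Q$. Set
\[
\gamma\coloneqq\frac{4-d}{d+1}\in(0,1),\qquad\mu\coloneqq(d-1)\gamma\ge\lambda .
\]
For a distance $D$, the mass $t=D^{-d\gamma}$ balances the cost of a cut against the energy of two opposite charges:
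\begin{equation}\label{eq:balance}
t^{(d-1)/d}=t^2D^{4-d}=tD^\gamma=D^{-\mu}.
\end{equation}

\begin{lemma}\label{lem:transport}
Let $\varepsilon_3\coloneqq\kappa T^22^{-T/2}$. The functions $u'_Q$ can be split and merged into $\lesssim R^{5d/(d+1)}$ many $(h,2)$-steps $v'_j$ with $\sum_j\|Sv'_j\|^2\lesssim\varepsilon_3M$. The cost, including that of cutting off the $u'_{Q,l}$, is $\lesssim\varepsilon_3M$.
\end{lemma}
\begin{proof}
\textbf{A transport plan.} Consider the complete graph on the interior cubes and an additional node $\partial$, with lengths
\[
D(Q,Q')=r_Q+r_{Q'}+|x_Q-x_{Q'}|,\qquad D(Q,\partial)=r_Q+\dist(x_Q,\partial\Omega).
\]
Let $V$ be the minimum of $\sum_e\pi_eD_e^\gamma$ over flows $\pi\ge0$ with net outflow $s_Q$ at every cube. The node $\partial$ is unconstrained.

The function $D^\gamma$ satisfies the triangle inequality whenever the intermediate node is a cube. We may therefore restrict to flows without transit through cubes. Among these we choose an optimal vertex, whose support is a forest. Root each tree, at $\partial$ if possible, and assign every arc to its endpoint farther from the root. Different arcs receive different cubes. Lemma~\ref{lem:level}(a) then gives
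\begin{equation}\label{eq:forest}
\sum_{\pi_e>0}D_e^{-\mu}\le\sum_{Q\in\calQ}r_Q^{-\mu}\le2^{-T}\sum_{Q\in\calQ}B_Q\lesssim2^{-T}M .
\end{equation}

\textbf{Its value.} By linear programming duality, $V=\sum_Qf_Qs_Q$ for numbers with $|f_Q-f_{Q'}|\le D(Q,Q')^\gamma$ and $|f_Q|\le D(Q,\partial)^\gamma$. Put $f_Q=0$ for boundary cubes and $f\coloneqq\sum_Qf_Q\varphi_Q\in C_c^\infty(\Omega)$.

If $3Q$ meets $3Q'$, then $|f_Q-f_{Q'}|\lesssim r_Q^\gamma$. This includes the case of one boundary cube, because the other cube is then within distance $Cr_Q$ of $\partial\Omega$. On $Q$ we have $f-f_Q=\sum_{Q'}(f_{Q'}-f_Q)\varphi_{Q'}$ and $|f|\lesssim R^\gamma$. It follows that $|Lf|\lesssim\kappa r_Q^{\gamma-2}$ on $Q$. Since $2\gamma-4+d=-\mu$,
\begin{equation}\label{eq:V}
V=(v,f)=(z,Lf)\lesssim\kappa\|z\|\Big(\sum_Qr_Q^{-\mu}\Big)^{1/2}\lesssim\kappa2^{-T/2}M .
\end{equation}

\textbf{The pieces.} By \eqref{eq:balance}, $t^{(d-1)/d}\le tr^\gamma+r^{-\mu}$ for all $t\ge0$ and $r>0$. The cost of cutting off the $u'_{Q,l}$ is therefore
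\[
\lesssim T^2\sum_Q|s_Q|^{(d-1)/d}\le T^2\Big(2V+\sum_Qr_Q^{-\mu}\Big)\lesssim\varepsilon_3M .
\]
Divide the flow on each arc $e$ into $\lceil\pi_eD_e^{d\gamma}\rceil$ equal portions. For each portion, use Lemma~\ref{lem:slice} to cut its mass from $u'_Q$ at each endpoint $Q\ne\partial$ of $e$, and merge these one or two parts. This exhausts all $u'_Q$, and every resulting piece $v'$ is an $(h,2)$-step.

The piece $v'$ lies in a cube of side $CD_e$. Either it has integral zero, or this cube can be chosen to contain a point of $\partial\Omega$, where test functions vanish. In both cases Lemma~\ref{lem:test} gives $\|Sv'\|^2\lesssim\Lambda\|v'\|_1^2D_e^{4-d}$. By \eqref{eq:balance}, both $\|Sv'\|^2$ and the cost of cutting off $v'$ are $\lesssim\Lambda D_e^{-\mu}$. By \eqref{eq:forest} and \eqref{eq:V}, the sum over all portions is
\[
\lesssim\Lambda\sum_{\pi_e>0}\big(\pi_eD_e^\gamma+D_e^{-\mu}\big)\lesssim\varepsilon_3M .
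\]
The number of pieces is $\lesssim R^{d\gamma}\|v\|_1+|\calQ|\lesssim R^{d(1+\gamma)}=R^{5d/(d+1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:scaled}]
The functions $v_{Q,l}$ and $v'_j$ form a splitting of $v$. Each $v_{Q,l}$ is supported in $2Q$ and satisfies $\|v_{Q,l}\|_1\lesssim b(2Q)\le4^T$. There are at most $T^2|\calQ|\lesssim T^22^{-dT/4}R^d\lesssim R^d$ of them.

Suppose that $\varepsilon_1+\varepsilon_2+\varepsilon_3\le1$. By \eqref{eq:mixed} and Lemmas~\ref{lem:onepatch} and~\ref{lem:transport}, both the cost and the excess $\sum_j\|Sv_j\|^2-\|z\|^2$ are at most $C(\varepsilon_1+\varepsilon_2+\varepsilon_3)^{1/2}M$. Moreover,
\[
\varepsilon_1+\varepsilon_2+\varepsilon_3\lesssim\tau+\frac{\kappa^2}{i_0}+\frac{m^3}{k}+\frac{\kappa^2i_0mN^6}{T}+\kappa T^22^{-T/2},
\]
where we used $\Lambda\lesssim T$ and $m=i_0^2$ for $d=2$, and $\Lambda=m=1$ for $d=3$. The right-hand side becomes arbitrarily small if we choose $\tau$, $i_0$, $k$, and $T$ in this order. For $d=2$, we make $T$ large by increasing $R_0$.
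\end{proof}

\section{Sharpness}\label{sec:sharp}
One family of examples shows that the size of the radius and the second patch are both needed. Its desired states depend on $\alpha$, which Theorem~\ref{thm:main} permits.

\begin{proposition}\label{prp:sharp}
Let $\Omega=(0,1)^d$, $L=-\dvg\nabla$, $W=\{-1,0,1\}$, and $g=0$.
\begin{enumerate}
\item[\rm(a)] For $\alpha\le4^{-5}$ and $0<\Delta\le1/2$, there are $y_d$ and an $(\infty,\Delta)$-optimal control $\bar w$ with
\[
G^*\le C\alpha^{4/5},\qquad G(\bar w)\ge c\,\alpha\Delta^{-1/d}-C\alpha^{4/5}.
\]
\item[\rm(b)] For $\alpha^{1/5}\le H\le1/32$, there are $y_d$ and a control $\bar w$ that cannot be improved on any single cube of side $H$, with
\[
G^*\le CH^4,\qquad G(\bar w)\ge c\,\alpha^{d/(d+1)}-CH^4 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For an integer $n\ge4$ let $s(x)=\operatorname{sign}\cos(n\pi x_1)$, so that $\TV(s)=2n$. We have $s=-\Psi''$ for a periodic function $\Psi(x_1)$ with $|\Psi|\lesssim n^{-2}$. The maximum principle gives $\|Ss\|\lesssim n^{-2}$.

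Choose a smooth $\zeta$ with $|\zeta|\le1$, $\zeta s\ge0$, and $(\zeta,s)\ge c$. We take its support in $[1/4,3/4]^d$ and at distance at least $1/(4n)$ from the jumps of $s$. For $\bar w\in\{0,-s\}$ and $t>0$ set $y_d=S\bar w+tL\zeta$. Then
\[
F(\bar w+v)=F(\bar w)-t(\zeta,v)+\tfrac12\|Sv\|^2 .
\]
Among relaxed controls, $s$ maximizes $(\zeta,\cdot)$. Hence $F_\rel\ge F(\bar w)-t(\zeta,s-\bar w)$, and
\[
G^*\le G(s)\lesssim n^{-4}+\alpha n,\qquad G(\bar w)\ge F(\bar w)-F(s)\ge ct-Cn^{-4}.
\]

(a) Take $\bar w=0$ and $n=\lceil\alpha^{-1/5}\rceil$. For feasible $v$ with $\|v\|_1\le\Delta$, the relative isoperimetric inequality gives $\TV(v)\ge c\Delta^{-1/d}\|v\|_1$. So $\bar w$ is $(\infty,\Delta)$-optimal for $t=c\,\alpha\Delta^{-1/d}$.

(b) Take $\bar w=-s$ and $n=\lfloor1/(8H)\rfloor$. Let $\bar w+v$ be feasible, with $v$ supported in a cube of side $H$.

If the cube misses $\supp\zeta$, then $F$ does not decrease. Neither does $\TV$, because on every line in direction $x_1$ each stripe of $s$ keeps an unchanged interval.

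If the cube meets $\supp\zeta$, it lies in $(1/8,7/8)^d$ and strictly inside one stripe. Then $v$ has one sign, and testing with a fixed cutoff function gives $\|Sv\|\ge c\|v\|_1$. Together with the isoperimetric inequality, this yields for $v\ne0$
\[
J(\bar w+v)-J(\bar w)\ge\|v\|_1\big(-t+c\|v\|_1+c\,\alpha\|v\|_1^{-1/d}\big)\ge\|v\|_1\big(-t+c\,\alpha^{d/(d+1)}\big).
\]
Choose $t=c\,\alpha^{d/(d+1)}$.
\end{proof}

By (a), no bound $G(w)\le CG^*$ holds for all $(\infty,\Delta)$-optimal controls if $\Delta=o(\alpha^{d/5})$. In (b), take $H=\alpha^{0.19}$, and for $d=2$ take $\delta=0.01$. For small $\alpha$, Algorithm~\ref{alg:two} then reaches $G\lesssim\alpha^{0.76}$ from every initial control. In contrast, $G(\bar w)\gtrsim\alpha^{0.75}$, and a method that needs a decrease on a single patch of side $H$, such as that of \cite{BM24}, never leaves $\bar w$.

\appendix
\section{Auxiliary Results}
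We use the rescaled setting of Section~\ref{sec:split}.

\begin{lemma}\label{lem:test}
Let $q$ satisfy \eqref{eq:test}, let $Q$ be a cube of side $r\ge1$, and let $x_0\in Q$. Let $a$ be the affine function with $a(x_0)=q(x_0)$ whose gradient is the mean of $\nabla q$ over $Q$. Then
\begin{gather*}
r^{d/2-2}\|q-a\|_{L^\infty(Q)}+r^{-1}\|\nabla(q-a)\|_Q\lesssim\|D^2q\|_Q,\\
|\nabla a|\lesssim\Lambda^{1/2}r^{1-d/2},\qquad\osc_Qq\lesssim\Lambda^{1/2}r^{2-d/2}.
\end{gather*}
\end{lemma}
\begin{proof}
The first bound follows from Poincar\'e's inequality and the embedding $H^2\subset C^0$ on the unit cube. For $d=3$, the second follows from $\|\nabla q\|_{L^6}\lesssim\|D^2q\|$. For $d=2$, let $p=\chi_Q/|Q|$. Then $|\hat p|\lesssim1$ and $\|p\|\le1$, so
\[
|\nabla a|^2\lesssim\big(R^{-2}\|\nabla q\|^2+\|D^2q\|^2\big)\int\frac{|\hat p(\xi)|^2}{R^{-2}+|\xi|^2}\,d\xi\lesssim\log R .
\]
The third bound follows from the first two.
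\end{proof}

\begin{lemma}\label{lem:slice}
Let $u\in\BV(\R^d)$ have bounded support and satisfy $0\le u\lesssim1$. For every $t\in(0,\|u\|_1]$, a piece with integral $t$ can be split off from $u$ at cost $\lesssim t^{(d-1)/d}$.
\end{lemma}
\begin{proof}
Let $s=t^{1/d}$. Averaging over translations yields a grid of cubes $P$ of side $s$ with $\sum_P\int_{\partial P}u\le2d\|u\|_1/s$, where inner traces are used. Sort the cubes of positive mass by increasing ratio $\int_{\partial P}u/\int_Pu$, and take the shortest initial segment of mass at least $t$. Its mass is $\lesssim t$, so its boundary integrals sum to $\lesssim t/s$. Trim its last cube by a hyperplane to obtain mass exactly $t$. By \eqref{eq:cut}, the cost is $\lesssim t/s+s^{d-1}$.
\end{proof}

The next construction is a variant of power diagrams with prescribed masses \cite{AHA98}. It also prescribes the first moments.

\begin{lemma}\label{lem:round}
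Let $Z$ be a cell, and let $\theta_1,\dots,\theta_\nu\ge0$ sum to $1$ on $Z$. Then $v\chi_Z$ has a splitting $u_1,\dots,u_\nu$ of cost $\lesssim\nu^2b_Z$ with $\int u_ia=\int_Z\theta_iva$ for all $i$ and all affine $a$.
\end{lemma}
\begin{proof}
It suffices to treat the positive part $u$ of $v\chi_Z$, as the negative part is analogous. For $t>0$, minimize
\[
\sum_ii\int_Z|x|^2\vartheta_iu\,dx+\frac1t\sum_i\Big|\int_Z(\vartheta_i-\theta_i)u\binom1x dx\Big|^2
\]
over measurable $\vartheta_i\ge0$ that sum to $1$. A minimizer exists by weak-$*$ compactness. Comparison with $\vartheta=\theta$ shows that its moment errors tend to zero with $t$.

By the optimality condition, there are affine functions $a_i$ such that, a.e.\ on $\{u>0\}$, $\vartheta_i(x)>0$ only if $i$ minimizes $i|x|^2+a_i(x)$. Ties occur on at most $\nu^2$ spheres. Hence $(\vartheta_iu)_i$ is a splitting along these spheres.

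Let $B$ be a ball. The integral over $\partial B$ of the inner trace of $u$ is $\lesssim1$, because $u$ is bounded and supported in $Z$. It is also at most $\TVR(u\chi_B)\le\TVR(u)$, since intersection with a convex set does not increase perimeter. By \eqref{eq:cut}, the cost is $\lesssim\nu^2b_Z$, uniformly in $t$. Let $t\to0$, and use compactness in $\BV$ and lower semicontinuity of $\TVR$. Almost everywhere convergence along a subsequence shows that the limit is again a splitting.
\end{proof}

\begin{lemma}\label{lem:pou}
Let $\calP$ be a finite family of dyadic cubes with disjoint interiors and sides at least $24/\tau$. Assume that $r_Q\le2r_{Q'}$ whenever $3Q\cap3Q'\ne\emptyset$. Then there are smooth $\varphi_Q\ge0$, $Q\in\calP$, with the following properties.
\begin{enumerate}
\item We have $\supp\varphi_Q\subset\frac32Q$ and $r_Q^i|D^i\varphi_Q|\lesssim\tau^{-i}$ for $0\le i\le3$.
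\item We have $\sum_Q\varphi_Q\le1$, with equality on $\bigcup_QQ$.
\item The cells on which some $\varphi_Q$ is neither identically $0$ nor identically $1$ have total $b$-measure $\lesssim\tau\,b(\bigcup_Q2Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide $\frac32Q\setminus Q$ into $1/\tau$ concentric shells of thickness $\tau r_Q/4\ge6$. One of them has measure at most $\tau b(2Q)$. Let $\eta_Q$ be a cutoff function that drops from $1$ to $0$ within the middle third of this shell. Every cell that meets the middle third lies in the shell. Order the cubes arbitrarily and set $\varphi_Q=\eta_Q\prod_{Q'<Q}(1-\eta_{Q'})$. Then $\sum_Q\varphi_Q=1-\prod_Q(1-\eta_Q)$. The claims follow since the cubes $2Q$ have bounded overlap and neighboring cubes have comparable sides.
\end{proof}

\end{document}
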